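# Statewise Less Noisy Broadcast Channels with Uninformed Receivers

Claude

*Autonomous unpublished manuscript*

*Abstract*—The receivers of a broadcast channel (BC) with side information can be ordered state by state. We ask what such an order guarantees when the alphabets are finite and the i.i.d. state is known non-causally to the transmitter alone. First suppose that the input is binary and every receiver is noiseless in every state. If receiver $k$ has $m_k\neq 3$ output letters and wants total rate $r_k$, the intersection of the capacity regions of all such BCs is $\sum_k r_k/\log\frac{m_k}{m_k-1}\le 1$. One channel has exactly this capacity region, for any number of receivers and any common and private messages. The exception $m_k=3$ is genuine. Next, for arbitrary input alphabets, we find within a factor of 21 the least capacity of a receiver that has $m$ output letters and would have capacity at least $c$ if it knew the state. Finally, the capacity region of every BC without state is a limit of capacity regions of BCs that are noiseless in every state. We also disprove an achievable region stated for the 3-receiver less noisy BC.

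*Keywords: broadcast channel, less noisy, side information, Gel'fand-Pinsker channel, strong data processing*

## I. Introduction

Nair and Wang [1] proved that superposition coding is optimal for the 3-receiver less noisy BC. Coding with side information (SI) at the transmitter goes back to Shannon [2] in the causal case and to Gel'fand and Pinsker [3] in the non-causal case. Steinberg [4] treated degraded BCs with SI in which the degrading channel does not depend on the state. Lapidoth and Wang [5] found the capacity region of the semideterministic BC with SI. Hajizadeh and Hodtani [6] required degradedness, or the less noisy order, only within each state. For three receivers that are less noisy in this sense, they found the capacity region when all terminals know the state, and stated an achievable region when only the transmitter knows it.

Their order compares what the receivers could learn if they knew the state. It is natural to ask how much of the comparison survives when they do not. Examples of Cohen and Zamir [7], and the fading dirt channel discussed by Yao and Jafar [8], show that hiding the state from a receiver can destroy almost all of its capacity. Khisti *et al.* [9] showed that time sharing is optimal for a common message when the receivers see a binary input plus independent uniform interference bits. These results concern particular channels. To our knowledge, the worst case for given output alphabets has not been determined, even for one receiver.

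Here we determine the worst case exactly for binary-input BCs that are noiseless in each state, provided no receiver has exactly three output letters. For general channels we determine each receiver's worst-case capacity within an absolute constant factor. We then show that statewise ordered BCs approximate all BCs without state. Section II fixes the model, Sections III to V contain the three results, and Section VI concludes.

## II. Definitions

All alphabets are finite, logarithms are natural, and $[m]=\{1,\dots,m\}$. The uniform law on $[m]$ is $\omega_m$. We write $D$ for relative entropy, $d$ for its binary version, and $h$ for binary entropy. Put

$$\gamma(m)=\log\frac{m}{m-1},\qquad \psi(t)=t\log t-t+1 .$$

***Definition 1:*** A $K$-receiver BC with SI consists of an i.i.d. state $S\sim p_S$ and a memoryless channel $p(y_1,\dots,y_K|x,s)$, where $Y_k\in[m_k]$. For every nonempty $J\subseteq[K]$ there is an independent uniform message $M_J$ of rate $R_J\geq 0$, wanted by the receivers in $J$. The encoder maps $M=(M_J)_J$ and $S^n$ to $X^n$. Receiver $k$ sees only $Y_k^n$, and its total rate is

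$$r_k=\sum_{J\ni k}R_J .$$

The capacity region $\mathcal C$ is the closure of the set of tuples $(R_J)$ achievable with vanishing average error probability. Private messages and degraded message sets are obtained by setting some rates to zero.

The capacity of receiver $k$ alone [3], and its *informed capacity*, are respectively

$$C_k=\max_{p(u,x|s)}\,[I(U;Y_k)-I(U;S)],\qquad \bar C_k=\max_{p(x|s)}I(X;Y_k|S).$$

***Definition 2:*** Following [6], the BC is *statewise degraded* if $X\to Y_k\to Y_{k+1}$ is a Markov chain given $S=s$, for all $k<K$ and all $s$. It is *statewise less noisy* if

$$I(U;Y_k|S=s)\ge I(U;Y_{k+1}|S=s)$$

for all $k<K$, $s$ and $p(u,x|s)$. We call it *statewise noiseless* if, for every $k$ and $s$, different inputs give laws of $Y_k$ with disjoint supports.

A statewise noiseless BC is statewise degraded, and hence statewise less noisy, under every ordering of its receivers.

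***Definition 3:*** For $m\ge q\geq 2$, a *$q$-partition* of $[m]$ is an ordered partition $T=(T(1),\dots,T(q))$ whose block sizes differ by at most one. When $T$ is uniformly random, all its blocks have the same law, denoted by $\mu_{q,m}$.

The *partition channel* $\Pi(q;m_1,\dots,m_K)$ has input alphabet $[q]$. Its state consists of independent uniform $q$-partitions $T_k$ of $[m_k]$. Given the input and the state, the outputs are independent and $Y_k$ is uniform on $T_k(X)$.

Three standard facts will be used. First, if $U$ is uniform on $[m]$, $Y\in[m]$ and $P(Y=U)=a/m$, then data processing gives

$$I(U;Y)\ge d(a/m\,\|\,1/m)\ge\psi(a)/m. \tag{1}$$

When $U$ is independent of $S$ and $X=x(U,S)$, the rate $I(U;Y)$ is achievable with causal SI [2].

Second, $I(U;Y)\le \mathbb E\,D(P_{Y|U}\|\omega)$ for every law $\omega$. Hence the capacity of a single receiver satisfies

$$C\le\max_Q\,[D(Q_Y\|\omega)-D(Q_S\|p_S)], \tag{2}$$

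where $Q$ ranges over all laws of $(X,S)$ and $Q_Y$ is the resulting output law.

Third, for laws $\nu\ll\mu$ and a function $g$ with values in $[-\infty,\infty)$,

$$\mathbb E_\nu\, g-D(\nu\|\mu)\le\log\mathbb E_\mu\, e^{g}. \tag{3}$$

## III. Statewise Noiseless Broadcast Channels with Binary Input

***Theorem 1:*** Let $m_1,\dots,m_K\ge2$. On every statewise noiseless BC with binary input and these output sizes, all rate tuples satisfying

$$\sum_{k=1}^K\frac{r_k}{\gamma(m_k)}\le1 \tag{4}$$

belong to the capacity region, even with causal SI. If no $m_k$ equals 3, then (4) is the capacity region of $\Pi(2;m_1,\dots,m_K)$ with non-causal SI. In that case (4) is the intersection of the capacity regions of all these BCs.

***Corollary 1.1:*** With $m_1=\dots=m_K=2$ and only a common message, (4) gives the capacity of $1/K$ bit found in [9] for independent uniform binary interference.

***Corollary 1.2:*** Theorem 2 of [6] is false under the statewise order defined there. That theorem asserts that the private rates

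$$\begin{aligned}R_1&\le I(X;Y_1|V)-I(X;S|V),\\ R_2&\le I(V;Y_2|U)-I(V;S|U),\\ R_3&\le I(U;Y_3)-I(U;S)\end{aligned} \tag{5}$$

are achievable for every $p(u|s)p(v|u,s)p(x|v,s)$. The region (5) can overstate $R_1$ by an arbitrarily large factor.

***Proof of Theorem 1:***

***Achievability:*** Fix a receiver $k$ and let $U$ be uniform on $[m_k]$. In each state the two output supports are disjoint, so at least one input cannot produce the letter $U$. Send that input. Then $P(Y_k=U)=0$, and (1) gives the rate $d(0\|1/m_k)=\gamma(m_k)$. Use a fraction $r_k/\gamma(m_k)$ of the time to send receiver $k$ all the messages it wants.

***Converse:*** Call $p>0$ *admissible* for $(q,m)$ if, for $A\sim\mu_{q,m}$ and all $w\in[0,\infty)^m$,

$$F(w):=\mathbb E\prod_{y\in A}w_y^{\,p/|A|}\le\Big(\frac1m\sum_{y=1}^m w_y\Big)^p. \tag{6}$$

The first lemma turns (6) into a strong data processing inequality. Its duality and tensorization arguments are standard; see [10], [11].

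***Lemma 1:*** Let $p$ be admissible for $(q,m)$, and put $\mu=\mu_{q,m}$. Let $A_1,\dots,A_n$ be arbitrarily dependent random sets in the support of $\mu$. Given $A^n$, let the $Y_i$ be independent, with $Y_i$ uniform on $A_i$. Then

$$p\,D(P_{Y^n}\|\omega_m^n)\le D(P_{A^n}\|\mu^n).$$

***Proof:*** For $n=1$, put $w_y=mP_Y(y)$ and $g(A)=\frac p{|A|}\sum_{y\in A}\log w_y$. The mean of $g$ under $P_A$ is $pD(P_Y\|\omega_m)$. By (6), $\mathbb E_\mu e^g\le1$, so (3) proves the claim.

For general $n$, apply this case conditionally on $Y^{i-1}$:

$$p\,\mathbb E D(P_{Y_i|Y^{i-1}}\|\omega_m)\le\mathbb E D(P_{A_i|Y^{i-1}}\|\mu)\le\mathbb E D(P_{A_i|A^{i-1}}\|\mu).$$

The second step uses convexity and the Markov chain $Y^{i-1}\to A^{i-1}\to A_i$. Summing over $i$ finishes the proof. ∎

***Lemma 2:***

1. If $m=q\ell$ with $\ell$ an integer, then $\ell$ is admissible for $(q,m)$.
2. If $m\ge2$ and $m\neq3$, then $p=\log2/\gamma(m)$ is admissible for $(2,m)$.

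***Remark 1:*** For even $m$, part 2 is an optimal comparison of an elementary symmetric mean with a power mean. That case may be known in the literature on means, and no novelty is claimed for it. Entropy contraction constants of a similar form appear in [12].

***Proof:*** Part 1 is Maclaurin's inequality: the average of all products of $\ell$ distinct coordinates of $w$ is at most the $\ell$-th power of the mean of $w$.

Part 2 is an identity for $m=2$, so let $m\ge4$ and $b=\lfloor m/2\rfloor$. For even $m$, the set $A$ is a uniform $b$-subset. For odd $m$, it is a uniform $b$-subset or a uniform $(b+1)$-subset, each with probability $1/2$.

*Step 1: The exponents lie in $[1,2]$.* Since $1/m<\gamma(m)<1/(m-1)$,

$$(m-1)\log2<p<m\log2 .$$

For $m\ge4$ this gives $p<m-1\le2b$. It also gives $p\ge\lceil m/2\rceil$ for even $m\ge4$ and for odd $m\ge7$. For $m=5$ we have $p>3$, because $(5/4)^3<2$. Thus $1\le p/|A|\le2$ in all cases.

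*Step 2: Some maximizer is constant on its support.* Maximize $F$ over $w\ge0$ with $\sum_y w_y=m$, and take a maximizer with the smallest support. Suppose that two of its positive coordinates differ, say $w_1>w_2>0$. Write

$$w_1=\sigma(1+\sqrt z),\qquad w_2=\sigma(1-\sqrt z),\qquad 0<z<1 .$$

Let $z$ vary over $[0,1]$, keeping $\sigma$ and the other coordinates fixed.

The law of $A$ is invariant under permutations. So $F$ is a constant plus a nonnegative combination of the functions

$$(w_1w_2)^\alpha=\sigma^{2\alpha}(1-z)^\alpha,\qquad w_1^\alpha+w_2^\alpha=2\sigma^\alpha\sum_{j\ge0}\binom{\alpha}{2j}z^j,$$

with exponents $\alpha\in[1,2]$. The first function is convex in $z$. For $j\ge1$, the numerator of $\binom\alpha{2j}$ is $\alpha(\alpha-1)$ times an even number of nonpositive factors, so the second function is convex too.

Therefore $F$ is convex in $z$ and has an interior maximum, which forces it to be constant. Then $z=1$ gives a maximizer with smaller support, a contradiction.

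*Step 3: Vectors that are constant on their support.* It remains to show that

$$\pi_j:=P(A\subseteq[j])\le(j/m)^p\qquad(1\le j\le m).$$

We have $\pi_m=1$, and $\pi_j=0$ for $j<b$. By telescoping, it is enough to prove

$$\pi_{j-1}/\pi_j\le(1-1/j)^p\qquad(b<j\le m). \tag{7}$$

Recall that $(1-1/m)^p=1/2$.

If $m=2b$, the ratio in (7) is $1-b/j$. The convex function $(1-t)^p$ meets the line $1-bt$ at $t=0$ and at $t=1/m$. It therefore lies on or above the line for $1/m\le t\le1$. Taking $t=1/j$ gives (7).

If $m=2b+1$, then $\pi_j=\binom{j+1}{b+1}\big/\binom{m+1}{b+1}$, and the ratio is $1-(b+1)/(j+1)$. Put $f(t)=(1-2t)/(1-t)$. Since $p\ge3$, on $[0,1/2]$ we have

$$(f^p)''=\frac{p\,f^{p-2}\,(p-3+4t)}{(1-t)^4}\ge0 .$$

The convex function $f^p$ meets the line $1-(b+1)t$ at $t=0$ and at $t=1/(m+1)$. It therefore lies on or above the line at $t=1/(j+1)$, where $f(t)=1-1/j$. This is (7). ∎

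We can now bound the rates of any partition channel $\Pi(q;m_1,\dots,m_K)$. Let $p_k$ be admissible for $(q,m_k)$, and write $\mu_k=\mu_{q,m_k}$. Given a code, let $A_{ki}=T_{ki}(X_i)$ be the block from which $Y_{ki}$ is drawn.

For each *fixed* input word $x^n$, the blocks $T_{ki}(x_i)$ are independent, have laws $\mu_k$, and are independent of $M$. A union bound over the $q^n$ input words gives

$$P(A_1^n=a_1^n,\dots,A_K^n=a_K^n\mid M)\le q^n\prod_k\mu_k^n(a_k^n).$$

Relative entropy with respect to a product law is superadditive. Hence, for each value of $M$,

$$\sum_kD(P_{A_k^n|M}\|\mu_k^n)\le D\Big(P_{A_1^n\cdots A_K^n|M}\,\Big\|\prod_k\mu_k^n\Big)\le n\log q .$$

Fano's inequality and Lemma 1 give, with $\epsilon_n\to0$,

$$n(r_k-\epsilon_n)\le I(M;Y_k^n)\le\mathbb E D(P_{Y_k^n|M}\|\omega_{m_k}^n)\le\frac1{p_k}\,\mathbb E D(P_{A_k^n|M}\|\mu_k^n).$$

Multiplying by $p_k$, summing over $k$ and letting $n\to\infty$, we obtain

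$$\sum_kp_kr_k\le\log q. \tag{8}$$

For $q=2$, part 2 of Lemma 2 turns (8) into (4). ∎

***Proof of Corollary 1.2:*** Let $Y_1$ be the output of $\Pi(2;m)$ with $m\ge4$, and let $Y_2=Y_3=(X,S)$. This BC is statewise noiseless. Take $X$, $S$ and $L$ independent, with $X$ uniform on $[2]$ and $P(L=k)=\alpha_k>0$ for $k=1,2,3$. Put

$$U=(L,S,X\mathbf 1\{L=3\}),\qquad V=(L,S,X\mathbf 1\{L\ge2\}).$$

Since $U$ is a function of $V$, the joint law has the required form. The right sides of (5) are $\alpha_1\log2$, $\alpha_2\log2$ and $\alpha_3\log2$. But Theorem 1 forces $R_1\le\gamma(m)$, which tends to zero as $m$ grows. ∎

***Remark 2:*** The scheme behind (5) needs the stronger receivers to decode the outer layers without knowing $S$. The statewise order does not ensure this. The objection does not apply to the capacity theorem of [6] for informed receivers.

Three output letters are an exception for the broadcast statement, though not for a single receiver.

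***Proposition 1:*** The capacity of $\Pi(2;3)$ is $\gamma(3)$. However, for $(m_1,m_2)=(2,3)$ there is a private rate pair outside (4) that is achievable on every statewise noiseless binary-input BC.

***Proof:*** For the first claim, Theorem 1 gives the lower bound. For the upper bound, fix $Q$ in (2), put $w=3Q_Y$, and order the letters so that $w_1\ge w_2\ge w_3$. Let $e^{g(T)}$ be the larger of the geometric means of $w$ over the two blocks of $T$. Then $D(Q_Y\|\omega_3)\le\mathbb E_Q\,g$, so (3) gives

$$D(Q_Y\|\omega_3)-D(Q_S\|p_S)\le\log\frac{w_1+\sqrt{w_1w_2}+\max\{w_2,\sqrt{w_1w_3}\}}3 .$$

If the maximum is $w_2$, use $\sqrt{w_1w_2}\le(w_1+w_2)/2$. Otherwise use $\sqrt{w_1w_j}\le w_1/4+w_j$ for $j=2,3$. In both cases the numerator is at most $\frac32\sum_y w_y=\frac92$, as required.

For the second claim, $Y_1$ is a bijective function of $X$ in each state. By [5, Theorem 1], when $Y_1$ is a function of $(X,S)$ and $U$ is independent of $S$, the pair $(H(Y_1|U,S),\,I(U;Y_2))$ is in the capacity region for every $p(x|u,s)$.

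In each state $s$, some input $x_s$ produces a single letter $y_s$ at receiver 2. Let $U$ be uniform on $[3]$. If $U=y_s$, send the other input. If $U\ne y_s$, send the other input with probability $\epsilon$, and send $x_s$ otherwise. Then $H(Y_1|U,S)=\frac23h(\epsilon)$ and $P(Y_2=U)=\epsilon/3$.

By (1), the pair $\big(\frac23h(\epsilon),\,d(\frac\epsilon3\|\frac13)\big)$ is achievable on every such BC. At this pair the left side of (4) equals

$$1+\frac13\Big(\frac2{\log2}-\frac1{\log(3/2)}\Big)\,\epsilon\log\frac1\epsilon+O(\epsilon).$$

Since $(3/2)^2>2$, this exceeds 1 for small $\epsilon>0$. ∎

## IV. Statewise Less Noisy Broadcast Channels with Arbitrary Input

We now allow any finite input alphabet and any noise within the states.

***Theorem 2:*** Let $c_1\ge\dots\ge c_K>0$ with $c_k\le\log m_k$, and put

$$\phi_k=\frac{\psi(e^{c_k})}{m_k}=\frac{(c_k-1)e^{c_k}+1}{m_k}.$$

1. On every BC with output sizes $m_k$ and informed capacities $\bar C_k\ge c_k$, all tuples with $\sum_kr_k/\phi_k\le1$ belong to the capacity region, even with causal SI.
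2. There is a statewise degraded BC with these output sizes and with $\bar C_k\ge c_k$, for which $r_k\le C_k\le21\phi_k$ for every $k$ and every achievable tuple. For receiver $k$, the factor 21 can be replaced by $1+o(1)$ as $c_k\to\infty$ and $m_ke^{-c_k}\to\infty$.

Thus the worst-case capacity is of order $c^2/m$ for small $c$ and of order $ce^c/m$ for large $c$. The constants do not depend on the input or state alphabets.

***Corollary 2.1:*** If $Y_1$ is statewise less noisy than $Y_2$, then $\bar C_1\ge\bar C_2\ge C_2$, and so

$$C_1\ge\psi(e^{C_2})/m_1 .$$

Taking $Y_1$ from part 2 and $Y_2=(Y_1,S)$ gives channels that meet this bound within a factor of 21.

***Corollary 2.2:*** Every statewise noiseless BC with $q\geq 2$ inputs achieves all tuples with

$$\sum_km_kr_k\le q\log q-q+1 .$$

If $q$ divides every $m_k$, then (8) and part 1 of Lemma 2 show that the partition channel requires $\sum_km_kr_k\le q\log q$. For such output sizes the two regions agree asymptotically as $q\to\infty$, uniformly in $K$.

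***Proof of Theorem 2:***

***Achievability:*** Fix a receiver and drop its index. Let $c(s)$ be its capacity in state $s$, so that $\bar C=\mathbb E\,c(S)$. Put

$$\Lambda(s)=\sum_y\max_xp(y|x,s).$$

The quantity $\log\Lambda(s)$ is the maximal leakage of [13]. Every $p(\cdot|x,s)$ has relative entropy at most $\log\Lambda(s)$ with respect to the law $\max_xp(\cdot|x,s)/\Lambda(s)$. Hence $c(s)\le\log\Lambda(s)$.

Let $U$ be uniform on $[m]$, and send an input $x$ that maximizes $p(U|x,S)$. By Jensen's inequality,

$$mP(Y=U)=\mathbb E\,\Lambda(S)\ge e^{\bar C}\ge e^c .$$

Since $\psi$ increases on $[1,\infty)$, (1) gives the rate $\psi(e^c)/m$. Time sharing proves part 1.

***Construction:*** Put

$$q_k=\lceil e^{c_k}\rceil,\qquad \ell_k=\lfloor m_k/q_k\rfloor,\qquad \tau_k=\min\{1,\,c_k/\log2\}.$$

The input alphabet is $[q_1]$. The state contains independent uniform $q_k$-partitions $T_k$ of $[q_k\ell_k]$. It also contains bits $B_1\ge\dots\ge B_K$, independent of the partitions, with $P(B_k=1)=\tau_k$.

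The outputs are conditionally independent. If $B_k=1$, then $Y_k$ is uniform on $T_k(\min\{X,q_k\})$. If $B_k=0$, it is uniform on $[q_k\ell_k]$. Any remaining output letters are unused.

In each state, either $Y_{k+1}$ is pure noise, or it depends on $X$ only through $\min\{X,q_{k+1}\}$, which $Y_k$ determines. So the BC is statewise degraded. Also $\bar C_k=\tau_k\log q_k\ge c_k$.

***Converse:*** Fix $k$. An encoder with private randomness can simulate the messages not wanted by receiver $k$ and the state components other than $(B_k,T_k)$. Hence $r_k\le C_k$, and in bounding $C_k$ we may take the state to be $(B_k,T_k)$. We drop the index.

*Case 1: $c>\log2$.* Here $q\ge3$, and the channel is equivalent to $\Pi(q;q\ell)$. By (8), part 1 of Lemma 2 and $\ell\ge m/(2q)$,

$$C\le\frac{\log q}{\ell}\le\frac{2q\log q}m\le\frac{21\psi(q-1)}m\le\frac{21\psi(e^c)}m .$$

The third inequality holds at $q=3$. It persists for larger $q$ because the derivatives satisfy $2\log q+2\le21\log(q-1)$.

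If $c\to\infty$ and $me^{-c}\to\infty$, then both $(\log q)/\ell$ and $\psi(e^c)/m$ are asymptotic to $ce^c/m$. This gives the factor $1+o(1)$.

*Case 2: $c\le\log2$.* Here $q=2$. We apply (2) with $\omega=\omega_{2\ell}$. Fix $Q$ and put $\beta=Q(B=1)$. If $\beta=0$, the expression in (2) is nonpositive, so assume $\beta>0$.

Let $\Delta=D(Q_{T|B=1}\|p_T)$, and let $P$ be the law of $Y$ given $B=1$. The chain rule and Pinsker's inequality give

$$D(Q_S\|p_S)\ge2(\beta-\tau)^2+\beta\Delta. \tag{9}$$

We also have $D(Q_{TX|B=1}\|p_T\times\omega_2)\le\Delta+\log2$. Applying the map $(T,X)\mapsto T(X)$, and then Lemma 1 with $p=\ell$, gives

$$D(P\|\omega)\le(\Delta+\log2)/\ell .$$

Now $Q_Y=\beta P+(1-\beta)\omega$, so $D(Q_Y\|\omega)\le\beta D(P\|\omega)$ by convexity. For a second bound, note that

$$\frac{\psi(1+t)}{t^2}=\int_0^1\frac{1-v}{1+vt}\,dv$$

decreases on $[-1,1]$ and equals $1/2$ at $t=0$. With $\kappa=1/(2\psi(2))>1$, it follows that

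$$\psi(1+\beta t)\le\kappa\beta^2\psi(1+t)\qquad(|t|\le1).$$

Since $P\le2\omega$, we may put $t=P(y)/\omega(y)-1$ and average over $y\sim\omega$. This gives $D(Q_Y\|\omega)\le\kappa\beta^2D(P\|\omega)$. As $\kappa\log2<0.9$, the two bounds yield

$$D(Q_Y\|\omega)\le\min\{\beta,\kappa\beta^2\}\,\frac{\Delta+\log2}\ell\le\beta\Delta+\frac{0.9\beta^2}\ell. \tag{10}$$

Subtract (9) from (10) and use $m\le2\ell+1$:

$$C\le\max_{\beta\in\mathbb R}\Big[\frac{0.9\beta^2}\ell-2(\beta-\tau)^2\Big]=\frac{1.8\,\tau^2}{2\ell-0.9}\le\frac{5\tau^2}m .$$

Finally, $\tau=c/\log2$ and $\psi(e^c)=\int_0^cte^t\,dt\ge c^2/2$. Since $10/(\log2)^2<21$, we obtain $C\le21\psi(e^c)/m$. ∎

## V. General Broadcast Channels as Limits of Statewise Noiseless Ones

Let $W(y_1,\dots,y_K|x)$ be any BC without state, with input alphabet $[q]$, $q\ge2$. For an integer $\ell\ge1$, define a BC $W_\ell$ with SI as follows. Its state is a uniform $q$-partition $T$ of $[q\ell]$. Receiver $k$ observes $(Y_k,Z)$, where the $Y_k$ are produced by $W$ and, independently given $(X,T)$, the letter $Z$ is uniform on $T(X)$.

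***Theorem 3:*** The BC $W_\ell$ is statewise noiseless, and $\mathcal C(W)\subseteq\mathcal C(W_\ell)$. Conversely,

$$(R_J)_J\in\mathcal C(W_\ell)\quad\Longrightarrow\quad\Big(\max\Big\{0,\,R_J-\frac{\log q}\ell\Big\}\Big)_J\in\mathcal C(W).$$

***Corollary 3.1:*** As $\ell\to\infty$, $\mathcal C(W_\ell)$ converges to $\mathcal C(W)$. Therefore a capacity theorem for all statewise less noisy $K$-receiver BCs with uninformed receivers would determine the capacity region of every $K$-receiver BC without state.

***Proof of Theorem 3:***

***Achievability:*** The pair $(Z,T)$ determines $X$, so $W_\ell$ is statewise noiseless. The receivers may ignore $Z$, which gives the inclusion.

***Converse:*** Take a reliable sequence of codes for $W_\ell$, and put $A_i=T_i(X_i)$. For each fixed input word, the map $T^n\mapsto A^n$ sends $p_T^n$ to $\mu_{q,q\ell}^n$. Condition on $(M,X^n)$, and apply Lemma 1 with $p=\ell$ and then data processing:

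$$\begin{aligned}I(M,X^n;Z^n)&\le\mathbb E D(P_{Z^n|M,X^n}\|\omega_{q\ell}^n)\\&\le\frac1\ell\,\mathbb E D(P_{T^n|M,X^n}\|p_T^n)\\&=\frac1\ell\,I(X^n;T^n|M)\le\frac{n\log q}\ell .\end{aligned}$$

Given $X^n$, the sequence $Y_k^n$ is independent of $(M,Z^n)$. Hence $I(M_J;Z^n|Y_k^n)\le I(M,X^n;Z^n)$. By Fano's inequality, for every $k\in J$,

$$\frac1nI(M_J;Y_k^n)\ge R_J-\frac{\log q}\ell-\epsilon_n. \tag{11}$$

A transmitter for $W$ can draw $T^n$ privately and run the given encoder. This turns each block of $n$ uses of $W$ into one use of a memoryless channel with inputs $(M_J)_J$ and outputs $(Y_k^n)_k$.

On this channel, give each $J$ an independent random codebook with uniform letters. Each receiver decodes each of its messages by joint typicality, treating the other codewords as noise. This achieves, simultaneously for all $J$, any rates below $\frac1n\min_{k\in J}I(M_J;Y_k^n)$ per use of $W$. The private randomness can then be fixed without increasing the average error probability. Letting $n\to\infty$ in (11) completes the proof. ∎

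## VI. Conclusion

For binary-input BCs that are noiseless in every state, we found the exact worst-case capacity region with uninformed receivers when no output alphabet has size three. On the extremal channel, it is optimal to send even a common message to each receiver separately. For general finite-alphabet channels, a receiver with $m$ output letters and informed capacity at least $c$ retains at least $\psi(e^c)/m$. This is tight within a factor of 21, even among statewise degraded BCs. With growing output and state alphabets, statewise noiseless BCs approximate every BC without state.

The exact worst-case region remains open for several receivers when some $m_k=3$, and for general non-binary inputs.
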